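\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning Expected Reward across One Switching Hyperplane:\\ A Sharp Exponent for Time-Averages and PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a switched linear dynamical system (SLDS) on $\R^n$, driven by standard Gaussian noise, must run before the time-average of its reward is $\epsilon$-close to the steady-state reward. The modes have squared norm at most $\gamma<1$, except on a fixed bounded set where their gain is bounded. For every fixed $n\ge3$, for $\epsilon\le1$ and at confidence $1/2$, we show that the worst case has order $\epsilon^{-2}(1-\gamma)^{-n/2-1}$ as $\gamma\to1$. This order is attained by two scaled rotations separated by a single hyperplane. We then show that two contractive modes can run a switching logic on energy drawn from the noise. Two case studies follow, both with one hyperplane and $\gamma=1-1/n$. Time-averages can need $e^{\Omega(n)}$ samples even from a stationary start, and approximating the steady-state reward of a known system is PSPACE-complete.
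\end{abstract}

\section{Introduction}

Finite-sample theory for linear time-invariant systems is now well developed (e.g.,~\cite{tu,simchowitz}), and its guarantees are typically polynomial in the dimension and in the inverse stability margin. Naeem and Pajic~\cite{np20} proposed extending such guarantees to the average reward of SLDSs whose mode is selected by the state. They proved geometric ergodicity when the modes have squared norm at most $\gamma<1$ outside a ball. They also stated that order $n/(\beta\epsilon^2\delta(1-\gamma))$ samples suffice for accuracy $\epsilon$ and confidence $1-\delta$, where $\beta$ is a minorization constant, and read this as linear dependence on the dimension $n$.

The constant $\beta$ is exponentially small in $n$. This could be an artifact of the proof, since one-step drift and minorization bounds are poor even for a Gaussian autoregression~\cite{qin}. Indeed, when the closed-loop map is a $\sqrt\gamma$-contraction, order $\epsilon^{-2}(1-\gamma)^{-2}$ samples after burn-in suffice in every dimension~\cite{dgw,np23}. For discontinuous maps, later work still relies on minorization~\cite{np23,halder}, and we know of no published matching lower bound. One may hope that a polynomial bound holds at least for the simplest SLDS, which has two contractive modes and one switching hyperplane. Failing that, one may hope to compute the reward from an identified model. We show that the first hope is false and that the second requires solving a PSPACE-complete problem.

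The closest computational results draw their hardness from other sources. Blondel and Tsitsiklis~\cite{bt} proved that stability of noiseless systems with two half-spaces is NP-hard, whereas our systems are stable by assumption. Bounded-precision reachability for piecewise affine maps is PSPACE-complete~\cite{bazille}. Braverman, Rojas and Schneider~\cite{brs} embedded space-bounded computation in the invariant measure of a noisy map, using exponentially small noise and a nonlinear map that encodes the machine. Here the noise has unit variance, the margin is $1/n$, and the only nonlinearity is one sign.

\subsection{Preliminaries and Background}

\paragraph{Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\B_R$ is the closed ball of radius $R$ about the origin, and $|\B_R|$ is its volume. $\chi$ is the indicator function, and $\sgn(0)=+1$. $P^t$ is the $t$-step transition operator, and $\nu(\varphi)=\int\varphi\,d\nu$. The letters $c,C$ denote positive constants that may change from line to line.

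\paragraph{Background.} Under a linear policy $\pi$, the SLDS of~\cite{np20} has the closed-loop form
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+w_t,\qquad f(x)=\sum\nolimits_{j=1}^M \hat A^\pi_jx\,\chi_{\mathcal M_j}(x),
\end{equation}
where the $w_t$ are i.i.d.\ $\mathcal N(0,I_n)$ and the Borel sets $\mathcal M_j$ partition $\R^n$. The assumption of~\cite{np20} is that $\|\hat A_j^\pi\|^2\le\gamma<1$ unless $\mathcal M_j\subseteq\B_\varrho$. With $b=\max\{1,\varrho\max_j\|\hat A^\pi_j\|\}$, it implies
\begin{equation}\label{eq:class}
\|f(x)\|\le\max\{\sqrt\gamma\,\|x\|,\ b\}\qquad\text{for all }x.
\end{equation}
Let $\nu$ be the unique invariant law. A \emph{reward} is a function $r(x)=\sqrt{x^T\hat Px}$ with $0\prec\hat P\preceq I_n$. We set
\[
\rho=\nu(r),\qquad \hat\rho_N=\frac1N\sum\nolimits_{t=0}^{N-1}r(x_t).
\]
As in~\cite{np20}, the sample complexity $N(\epsilon,\delta)$ is the least $N_0$ such that $\Prb(|\hat\rho_N-\rho|>\epsilon)\le\delta$ for all $N\ge N_0$. All our examples are \emph{bimodal}, meaning that for some nonzero row vector $L$,
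\begin{equation}\label{eq:bi}
x_{t+1}=A_{s_t}x_t+w_t,\qquad s_t=\sgn(Lx_t),\qquad \|A_+\|^2,\ \|A_-\|^2\le\gamma .
\end{equation}
In particular, they have no unstable region.

We make two contributions. First, for fixed $n\ge3$ and $b$, we determine the worst-case sample complexity from $x_0=0$:
\[
\sup_{f,r}N(\epsilon,1/2)=\Theta\big(\epsilon^{-2}(1-\gamma)^{-n/2-1}\big)\qquad(\gamma\to1,\ 0<\epsilon\le1).
\]
The upper bound holds for every Borel map satisfying~\eqref{eq:class} and uses standard tools (Section~\ref{sec:upper}). The main point is that a bimodal system attains it (Section~\ref{sec:lower}). Second, we construct bimodal systems that follow a prescribed switching rule with exponentially rare faults (Section~\ref{sec:rules}). This gives a sample lower bound $\exp(\Omega(\min\{n,1/(1-\gamma)\}))$ with absolute constants, and PSPACE-hardness of approximating $\rho$ at $\gamma=1-1/n$ (Section~\ref{sec:case}). The sample lower bounds concern the time-average, which is the estimator of~\cite{np20}. The hardness result concerns all algorithms.

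\section{Mixing Time of SLDSs with Arbitrary Regions}\label{sec:upper}

Our point of comparison is the linear system $\xi_{t+1}=\sqrt\gamma\,\xi_t+w_t$. Its stationary law has width $(1-\gamma)^{-1/2}$ in each of $n$ directions, so it visits the unit ball about once in $H$ steps, where
\[
H:=(1-\gamma)^{-n/2}.
\]
We also set $m:=2\lceil H\rceil$ and $V(x):=\sqrt{1-\gamma}\,\|x\|$. The following claim is proved in the Appendix.

\begin{claim}\label{cl:ou}
Let $n\ge3$ and let $\xi_0$ be deterministic.
\begin{enumerate}
\item[(i)] For $t\ge1$, the density of $\xi_t$ is at most $\max\{t^{-n/2},1/H\}$.
\item[(ii)] If $A\ge1$ and $V(\xi_0)\le A$, then $\xi_t$ visits $\B_1$ by time $m$ with probability at least $e^{-C(n\log n+A^2)}$, where $C$ is absolute.
\end{enumerate}
\end{claim}

\begin{theorem}\label{thm:upper}
Let $n\ge3$, $b\ge1$ and $\gamma\in(0,1)$, and let $f$ be a Borel map satisfying~\eqref{eq:class}. There is $C=e^{O(n\log n+b^2)}$, independent of $\gamma$ and $f$, such that for every Borel $\varphi$ with $|\varphi|\le1+V$ and every reward,
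\begin{align}
|P^t\varphi(x)-\nu(\varphi)|&\le C(1+V(x))\,e^{-t/(CH)},\label{eq:mix}\\
\Ex_x(\hat\rho_N-\rho)^2&\le\frac{C(1+V(x)^2)}{N(1-\gamma)^{n/2+1}}.\label{eq:mse}
\end{align}
In particular, from $x_0=0$ we have $N(\epsilon,\delta)\le\lceil C\delta^{-1}\epsilon^{-2}(1-\gamma)^{-n/2-1}\rceil$.
\end{theorem}

The proof applies the argument of Hairer and Mattingly~\cite{hm} to $m+1$ steps of the chain. Over this horizon, two trajectories can wait until both are near the origin before they try to meet.

\begin{proof}
Put $K_0=\sqrt{n+b^2}$. From~\eqref{eq:class} we get $P^tV^2\le\gamma^tV^2+K_0^2$. Hence $\nu(V^2)\le K_0^2$ and $P^{m+1}V\le V/2+K_0$.

Suppose that $V(x)+V(y)\le8K_0$. The law of $\|v+w_t\|$ depends only on $\|v\|$ and increases stochastically with it. Run the chains from $x$ and $y$ together with a copy $R_t$ of $\|\xi_t\|$, where $R_0=\max\{\|x\|,\|y\|\}$. At each step, draw the three new norms from a common quantile, and then draw the directions from their conditional laws. By~\eqref{eq:class}, we have $\|x_t\|,\|y_t\|\le R_t$ up to and including the first time at which $\sqrt\gamma R_t\le b$. At that time $f(x_t),f(y_t)\in\B_b$, so the next states can be made equal with probability at least $2\Prb(\mathcal N(0,1)>b)$. By Claim~\ref{cl:ou}(ii), there is a coupling with $\Prb(x_{m+1}=y_{m+1})\ge\alpha$, where $\alpha=e^{-O(n\log n+b^2)}$.

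Let $\beta_*=\alpha/(2K_0)$, $u=\beta_*(V(x)+V(y))$ and $d(x,y)=(2+u)\chi_{\{x\ne y\}}$. If $u\le4\alpha$, the above coupling gives $\Ex\,d(x_{m+1},y_{m+1})\le2-\alpha+u/2$. If $u>4\alpha$, any coupling gives at most $2+\alpha+u/2\le2+3u/4$. For $x\ne y$, both bounds are at most $(1-\alpha/6)d(x,y)$. Thus $P^{m+1}$ contracts $d$-Lipschitz constants by the factor $1-\alpha/6$. For each $i\ge0$ we have $|P^i\varphi|\le(1+K_0)(1+V)$, so $P^i\varphi$ has $d$-Lipschitz constant at most $(1+K_0)/\beta_*$. Iterating and integrating $y$ against $\nu$ proves~\eqref{eq:mix}.

Finally, $r\le V/\sqrt{1-\gamma}$. The Markov property and~\eqref{eq:mix} give
\[
\big|\Ex_x(r(x_i)-\rho)(r(x_{i+t})-\rho)\big|\le\frac{C(1+V(x)^2)}{1-\gamma}\,e^{-t/(CH)}.
\]
Summing over $i$ and $t$ proves~\eqref{eq:mse}. Chebyshev's inequality gives the last assertion.
\end{proof}

\section{Non-Asymptotic Lower Bound with a Single Hyperplane}\label{sec:lower}

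Suppose that $A_\pm=\sqrt\gamma\,U_\pm$ with $U_\pm$ orthogonal. By rotation invariance of the noise, the process $(\|x_t\|)$ then has the law of $(\|\xi_t\|)$, whatever the switching does. The noise is therefore comparable to the state only about once in $H$ steps. If small relative perturbations cannot move the \emph{direction} of the state far, the system remembers that direction for order $H$ steps.

The difficulty is that an isometry attracts nothing, so all $n-1$ angular degrees of freedom must be confined by the jump across one hyperplane. Moreover, this must happen in two separate places. The next claim, proved in the Appendix, provides one such trap and a symmetry $S$ that produces the other. In this section $s(x)$ is the sign of the first coordinate of $x$, and constants depend only on $n$.

\begin{claim}\label{cl:trap}
For every $n\ge3$ there are a rotation $U_+$, a diagonal sign matrix $S$ with $S_{11}=-1$, a reward $r$, a number $\eta>0$ and a nonempty open cone $\mathcal T$ with the following property. Put $U_-=SU_+S$. Then every finite sequence with
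\begin{equation}\label{eq:pseudo}
x_0\in\mathcal T,\qquad\|x_{t+1}-U_{s(x_t)}x_t\|\le\eta\|x_t\|
\end{equation}
satisfies $r(x_t)-r(Sx_t)\ge\|x_t\|/4$ at all of its terms.
\end{claim}

\begin{theorem}\label{thm:lower}
For every $n\ge3$ there are $c>0$ and $\gamma_0<1$ such that the following holds for all $\gamma\in(\gamma_0,1)$ and $\epsilon\in(0,1]$. With $U_\pm$ and $r$ from Claim~\ref{cl:trap}, the bimodal system $x_{t+1}=\sqrt\gamma\,U_{s(x_t)}x_t+w_t$, started at $x_0=0$, has
\[
N(\epsilon,1/2)\ \ge\ \frac{c}{\epsilon^2(1-\gamma)^{n/2+1}}.
\]
\end{theorem}

Note that $U_\pm$ and $r$ do not depend on $\gamma$ or $\epsilon$. We cut the trajectory into i.i.d.\ blocks, as~\cite{np20} does for its upper bound, and show that a fixed fraction of the blocks add a large term with a fair random sign.

\begin{proof}
\emph{Step 1: blocks.} Take $\gamma_0\ge1/4$. For $\|v\|\le1$ we have $\|y-v\|^2/2\le\|y\|^2+1$. Hence $P(x,\cdot)\ge\beta\hat\nu$ on $\B_1$, with $\hat\nu=\mathcal N(0,I_n/2)$ and $\beta=e^{-1}2^{-n/2}$. We use Nummelin's splitting~\cite{nummelin}: each visit to $\B_1$ ends the current block with probability $\beta$, and the next block starts from $\hat\nu$. If the chain starts from $\hat\nu$, the blocks are i.i.d.

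Let $T$ be the length of a block. The mean number of visits to a set during a block is $\Ex T$ times its $\nu$-measure. For $\B_1$ this number is $1/\beta$. Under $\nu$ the norm has the law of $\|w_0\|/\sqrt{1-\gamma}$, so
\begin{equation}\label{eq:kac}
\Ex T=1/(\beta\nu(\B_1))\le CH.
\end{equation}
The dynamics commute with $S$ off the switching hyperplane, which a block almost surely avoids. Both $\hat\nu$ and $\B_1$ are $S$-invariant. Hence applying $S$ to a whole block preserves its law and changes the sign of
\[
Z:=\tfrac12\sum\nolimits_{t=0}^{T-1}\big(r(x_t)-r(Sx_t)\big).
\]

\emph{Step 2: a block is often large.} We show that for some $a>0$ and all $\gamma$ close to $1$,
\begin{equation}\label{eq:large}
\Prb_{\hat\nu}\big(|Z|\ge aH/\sqrt{1-\gamma}\big)\ge a.
\end{equation}
Start at $x_0\in\mathcal T$ with $R'\le\|x_0\|\le2R'$, where $R'>R\ge1$ are chosen below. Let $\tau$ be the first time in $\B_R$. Once $2R'\sqrt{1-\gamma}\le1$, Claim~\ref{cl:ou}(ii) gives $\Prb(\tau\le m)\ge\alpha_0$, with $\alpha_0>0$ independent of $R$ and $R'$. Using Claim~\ref{cl:ou}(i), we make each of the following events have probability at most $\alpha_0/6$.
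\begin{enumerate}
\item[(a)] \emph{Some $t\le m$ has $\|x_t\|>R$ and $\|w_t\|>\eta\|x_t\|/2$.} Let $\psi(x)=\chi_{\{\|x\|>R\}}\Prb(\|w_0\|>\eta\|x\|/2)$. The probability is at most
\[
\sup\psi+\sum\nolimits_{t=1}^m(t^{-3/2}+1/H)\int\psi\ \le\ \sup\psi+7\int\psi.
\]
This tends to $0$ as $R\to\infty$. Fix a large $R$.
\item[(b)] \emph{$\tau\le a_1H$.} For any $t_0$, the probability is at most
\[
\sum\nolimits_{t\le t_0}\Prb(\|\xi_t\|\le R)+|\B_R|\Big(\sum\nolimits_{t>t_0}t^{-3/2}+a_1\Big).
\]
Fix $t_0$ large and $a_1$ small. For $t\le t_0$, the mean of $\xi_t$ has norm at least $2^{-t_0}R'$ and its covariance is at most $t_0I_n$. A large $R'$ therefore makes the first sum small, uniformly in $\gamma$.
\item[(c)] \emph{At least half of the integers $t\in[a_1H/2,a_1H]$ have $V(x_t)\le a_2$.} As $n\ge3$, these times exceed $1/(1-\gamma)$ when $\gamma$ is close to $1$. Then $\Prb(V(x_t)\le a_2)\le|\B_1|a_2^n$. Markov's inequality bounds the probability by $2|\B_1|a_2^n$. Fix a small $a_2$.
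\end{enumerate}
With probability at least $\alpha_0/2$, we have $\tau\le m$ and none of (a)--(c) occurs. In that case $(\gamma^{-t/2}x_t)_{t\le\tau}$ satisfies~\eqref{eq:pseudo}, and so
\[
\sum\nolimits_{t\le\tau}\big(r(x_t)-r(Sx_t)\big)\ge\tfrac14\sum\nolimits_{t\le\tau}\|x_t\|\ge cH/\sqrt{1-\gamma}.
\]
The block cannot end before time $\tau$. Since $x_\tau\in\B_R$, its last state is $x_\tau$ or $x_{\tau+1}$ with conditional probability at least $c$. That state lies in $\B_1$, so the possible extra term changes $Z$ by at most $1$. The set of allowed $x_0$ has positive $\hat\nu$-measure and does not depend on $\gamma$. This proves~\eqref{eq:large}.

\emph{Step 3: anti-concentration.} We use the following form of the Littlewood--Offord lemma of Erd\H os~\cite{erdos}. If at least $J$ of the real numbers $Z_i$ have $|Z_i|\ge z$, then $\sum\pm Z_i$, with independent fair signs, lies in a given interval of length $2u$ with probability at most $(1+u/z)/\sqrt J$.

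Let $\mathcal G$ be the event $|\sum_{t=1}^{N-1}r(x_t)-N\rho|\le\epsilon N$. First let $x_1\sim\hat\nu$. Put $\kappa=e^{-2n}/16$ and $j=\lfloor\kappa(N-1)/\Ex T\rfloor$. By~\eqref{eq:kac}, $j\ge cN/H$ once $N\ge CH$. By Markov's inequality, the first $j$ blocks end by time $N-1$ except with probability $\kappa$. By~\eqref{eq:large} and Chebyshev's inequality, at least $aj/2$ of them are large except with probability $4/(aj)$.

Now apply $S$ to each block independently with probability $1/2$. This preserves the law of the trajectory. Conditioning on the original blocks and using the lemma gives
\[
\Prb_{\hat\nu}(\mathcal G)\le\kappa+\frac4{aj}+\Big(1+\frac{\epsilon N\sqrt{1-\gamma}}{aH}\Big)\sqrt{\frac2{aj}}
\le\kappa+C\sqrt{\frac HN}+C\epsilon\sqrt{\frac{N(1-\gamma)}H}.
\]
Take $N=\lfloor c_1H/(\epsilon^2(1-\gamma))\rfloor$ with $c_1$ small, and then $\gamma_0$ close to $1$. The right side is then at most $3\kappa$.

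If instead $x_0=0$, then $r(x_0)=0$ and $x_1\sim\mathcal N(0,I_n)$. This law has density at most $e^{\|x_1\|^2/2}$ with respect to $\hat\nu$. Therefore
\[
\Prb_0(|\hat\rho_N-\rho|\le\epsilon)\le\Prb(\|w_0\|^2>4n)+e^{2n}\Prb_{\hat\nu}(\mathcal G)\le\tfrac14+\tfrac3{16}<\tfrac12.\qedhere
\]
\end{proof}

\subsection{Discussion: The Small Set and the Stability Margin}

For the systems of Theorem~\ref{thm:lower}, the explicit minorization constant of~\cite{np20} is at least $(2\pi)^{-n/2}e^{-4(n+1)}$ for every $\gamma$. Theorem~3 of~\cite{np20}, whose constants are stated to be independent of $\gamma$, would thus give sample complexity $O((1-\gamma)^{-1})$ for fixed $n,\epsilon,\delta$. By Theorem~\ref{thm:lower}, it cannot hold in that form, nor with any power of $1/(1-\gamma)$ that is independent of $n$.

The step that fails is the drift inequality in Theorem~2 of~\cite{np20}, which uses a small set whose radius does not depend on $\gamma$. For scaled rotations, $\Ex_x\|x_1\|^2=\gamma\|x\|^2+n$. This exceeds $\|x\|^2$ whenever $\|x\|^2<n/(1-\gamma)$. The ergodicity theorem of~\cite{np20} is unaffected.

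\section{Switching Rules Powered by the Noise}\label{sec:rules}

Theorem~\ref{thm:lower} fixes $n$ before letting $\gamma\to1$. To reach the margin $1/n$ we need a second construction. From here on, $c$ and $C$ are absolute constants.

A \emph{rule} consists of $J$ patterns $Q_j\in\{+,-,*\}^\ell$ with labels $a_j\in\{\pm1\}$. The letter $*$ matches either sign, and no word may match two patterns. Given a sign sequence $(s_t)$, time $t$ is \emph{free} if the window $(s_{t-\ell},\dots,s_{t-1})$ matches no pattern. It is \emph{faulty} if the window matches some $Q_j$ and $s_t\ne a_j$. The rule has \emph{gap} $q$ if, in every sign sequence, any $q$ consecutive times include a free one. Its \emph{size} is $D=\ell qJ$.

Fix an integer $k\ge2D$, and put $K=k^2$, $\lambda=1-1/K$ and $\kappa=12D/k$. The state consists of a delay line $z_1,\dots,z_K$, a battery $E$, and registers $v_{j,i}$ for $j\le J$ and $i\le\ell$. With the conventions $z_0=0$ and $v_{j,0}=E/(kJ)$, the mode $A_s$ and the hyperplane are
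\begin{equation}\label{eq:machine}
\begin{aligned}
z_i&\leftarrow\lambda z_{i-1},& E&\leftarrow\lambda(\lambda E+sz_K/k),\\
v_{j,i}&\leftarrow\lambda\,\chi_{\{s\text{ matches }Q_j(i)\}}\,v_{j,i-1},\qquad& Lx&=\kappa z_K+\sum\nolimits_ja_jv_{j,\ell}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:rule}
For a rule with gap $q$ and size $D$, the system~\eqref{eq:machine} has dimension $K+\ell J+1$, rational entries, and $\|A_\pm\|\le\lambda$. Put $\Delta=Ce^{-cK/D^4}$. The stationary trajectory $(x_t)_{t\in\mathbb Z}$ has the following properties.
\begin{enumerate}
\item[(i)] $\Prb(E_t<c_0K/q)\le\Delta$ for an absolute $c_0>0$, and $\Prb(t\text{ is faulty})\le\Delta$.
\item[(ii)] There are i.i.d.\ variables $\omega_t\in\{-1,0,1\}$ with $\Prb(\omega_t=1)=\Prb(\omega_t=-1)\ge1/3$, such that $s_t=\omega_t$ whenever $t$ is free and $\omega_t\ne0$.
\end{enumerate}
\end{theorem}

The mechanism is that of Szilard's engine~\cite{szilard}. The long delay line accumulates noise of size $k$. At a free time the hyperplane measures the sign of this noise, and the selected mode adds its absolute value, scaled by $1/k$, to the battery. The battery then writes signals of size at least $ck/D$ into the registers, which are too short to accumulate much noise.

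\begin{proof}
Since $\lambda+1/K=1$, Cauchy--Schwarz gives $(\lambda E+sz_K/k)^2\le\lambda E^2+z_K^2$. Also $\sum_jv_{j,0}^2\le E^2/K$. All other coordinates are shifted or deleted, so $\|A_\pm\|\le\lambda$.

Write $\zeta_t=z_K(t)$. Different $\zeta_t$ use disjoint sets of noise variables. They are thus i.i.d.\ $\mathcal N(0,\sigma^2)$, with $\sigma^2=\sum_{i<K}\lambda^{2i}\in[K/9,K]$ and hence $\kappa\sigma\in[4D,12D]$. Let $w^{j,i}$ be the noise entering $v_{j,i}$. Unrolling the registers gives
\begin{equation}\label{eq:reg}
\Big|v_{j,i}(t)-\frac{\lambda^iE_{t-i}}{kJ}\,\chi_{\{(s_{t-i},\dots,s_{t-1})\text{ matches }Q_j(1..i)\}}\Big|\le\sum_{h=1}^i|w^{j,h}_{t-i+h-1}|.
\end{equation}
Let $\phi_t$ be the label of the pattern matched at time $t$, or $0$ if $t$ is free. Then
\begin{equation}\label{eq:field}
Lx_t=\kappa\zeta_t+\frac{\lambda^\ell E_{t-\ell}}{kJ}\phi_t+e_t,\qquad|e_t|\le\bar e_t:=\sum_{j,h}|w^{j,h}_{t-\ell+h-1}|.
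\end{equation}
The $\bar e_t$ are i.i.d., are independent of $(\zeta_t)$, and have mean at most $\ell J$. Set $\omega_t=\sgn(\zeta_t)\chi_{\{\kappa|\zeta_t|>\bar e_t\}}$. This variable is symmetric, and $\Prb(\omega_t=0)\le\Ex\bar e_t/(\kappa\sigma)\le1/4$. This proves (ii).

To bound the battery, start the chain at $0$ and take $t\ge2K$. We have
\begin{equation}\label{eq:battery}
E_t=\sum\nolimits_{u<t}\lambda^{2(t-1-u)}\big(\lambda s_u\zeta_u/k+w^E_u\big).
\end{equation}
The $\zeta_u$ are still independent centered Gaussians. Their variance is $\sigma^2$ for $u\ge K$ and smaller before. Let $\mathcal F_u$ be generated by $\zeta_0,\dots,\zeta_{u-1}$ and by all the noise that ever enters the battery and the registers. Then $\zeta_u$ is independent of $\mathcal F_u$, and $s_u=\sgn(\zeta_u+d_u)$ with $d_u$ measurable with respect to $\mathcal F_u$. Hence $g_u:=\Ex[s_u\zeta_u/k\mid\mathcal F_u]\ge0$ for all $u$, and
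\[
g_u=\frac\sigma k\sqrt{\frac2\pi}\,e^{-d_u^2/(2\sigma^2)}\qquad(u\ge K).
\]
If $u\ge K$ is free and $\bar e_u\le4D$, then $|d_u|\le\sigma$, and so $g_u\ge1/7$.

The last $K$ times before $t$ contain at least $K/(2q)$ disjoint intervals of length $q$. Call an interval quiet if $\bar e_u\le4D$ throughout it. By Markov's inequality each is quiet with probability at least $3/4$, and these events are independent. By Hoeffding's inequality, at least half are quiet except with probability $e^{-K/(16q)}$. Each quiet interval contains a free time, and $\lambda^{2K}\ge1/16$. On this event the $g_u$ contribute at least $2c_0K/q$ to~\eqref{eq:battery}, with $c_0=1/896$.

The martingale differences $s_u\zeta_u/k-g_u$ are bounded in absolute value by $|\zeta_u|/k+1$, so they are conditionally sub-Gaussian with an absolute constant. The squared weights in~\eqref{eq:battery} sum to at most $K$. Thus the martingale part and the $w^E$ part are each at most $c_0K/(2q)$ in absolute value, except with probability $Ce^{-cK/q^2}$. Letting $t\to\infty$ and using~\eqref{eq:mix} proves the first half of (i).

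Finally, $\lambda^\ell\ge3/4$. If $E_{t-\ell}\ge c_0K/q$ and $t$ is faulty, then~\eqref{eq:field} forces $\kappa|\zeta_t|+\bar e_t\ge ck/D$. The left side has sub-Gaussian norm at most $CD$, so this has probability at most $Ce^{-cK/D^4}$.
\end{proof}

A reward can read any one register. Embed the system in $\R^n$, if necessary by adding zero rows and columns. Let $\hat P$ be diagonal, with entry $1$ at $v_{1,i}$ and $n^{-2}$ elsewhere. Then
\begin{equation}\label{eq:read}
|v_{1,i}|\le r(x)\le|v_{1,i}|+\|x\|/n,\qquad\nu(\|x\|^2)\le nK\le n^2.
\end{equation}
Let $p_i$ be the stationary probability that $i$ consecutive signs match $Q_1(1..i)$. Combining~\eqref{eq:reg} with Theorem~\ref{thm:rule}(i) for the lower bound, and with Cauchy--Schwarz for the upper bound, gives
\begin{equation}\label{eq:rho}
c\,(p_i-\Delta)\,k/D-i\ \le\ \rho\ \le\ n\sqrt{p_i}+i+1.
\end{equation}

\section{Case Studies}\label{sec:case}

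\subsection{Storing One Bit for Exponentially Long}

\begin{theorem}\label{thm:exp}
There are absolute constants $c,\mu_0>0$ such that, whenever $\mu:=\min\{n,1/(1-\gamma)\}\ge\mu_0$, some bimodal system~\eqref{eq:bi} on $\R^n$ and some reward satisfy
\[
\rho\ge c\sqrt\mu,\qquad\text{and}\qquad\Prb_{x_0\sim\nu}(\hat\rho_N\le30)\ge1/3\quad\text{for every }N\le e^{c\mu}.
\]
\end{theorem}

At $\gamma=1-1/n$, Theorem~\ref{thm:upper} shows that $e^{O(n\log n)}$ samples suffice for constant accuracy and confidence. In that regime the exponent above is optimal up to a factor $O(\log n)$.

\begin{proof}
Give the label $+$ to $Q_1=(+,+,-,+)$ and $Q_2=(*,+,+,-)$, and the label $-$ to their negatives. A time is free if the last two signs agree or the last four alternate, so the gap is $3$. Let $K$ be the largest square not exceeding $\mu-17$. The dimension is then at most $n$, and we have $\lambda^2\le\gamma$ and $\Delta\le Ce^{-c\mu}$.

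Let $\mathcal C_+$ be the set of windows in which any two minus signs are at distance at least $3$, and let $\mathcal C_-=-\mathcal C_+$. A window in $\mathcal C_+$ either ends in $++$ or matches $Q_1$ or $Q_2$. Hence only a fault can lead out of $\mathcal C_+$. Moreover, $++$ followed by two steps without a fault gives a window in $\mathcal C_+$. The same statements hold with signs reversed.

Consider the $K$ steps before time $0$. They contain a fault with probability at most $K\Delta$. While the signs alternate, all times are free, so $\omega_t=\omega_{t+1}=1$ ends the alternation. The window at time $0$ therefore lies in $\mathcal C_+\cup\mathcal C_-$ except with probability $Ce^{-c\mu}$. Negating the delay line and exchanging the registers of opposite patterns is a symmetry of the system off the hyperplane, and it negates $(s_t)$. By uniqueness of $\nu$, each class has stationary probability at least $1/2-Ce^{-c\mu}$.

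Let the reward read $v_{1,2}$, which detects $++$. Every window in $\mathcal C_+$ contains $++$ in one of three places, so $p_2\ge1/7$ for large $\mu$. Then~\eqref{eq:rho} gives $\rho\ge c\sqrt\mu$.

On the other hand, with probability at least $1/2-Ce^{-c\mu}-N\Delta$, the windows at times $0,\dots,N-1$ all lie in $\mathcal C_-$ and so contain no $++$. On this event, \eqref{eq:reg} and~\eqref{eq:read} give
\[
r(x_t)\le Y_t:=|w^{1,1}_{t-2}|+|w^{1,2}_{t-1}|+\|x_t\|/n.
\]
As $\Ex Y_t\le3$, the average of the $Y_t$ exceeds $30$ with probability at most $1/10$. The result follows after decreasing $c$ and increasing $\mu_0$.
\end{proof}

\subsection{Evaluating the Reward of a Known System}

\begin{theorem}\label{thm:pspace}
Consider bimodal systems with $n\ge3$, specified by rational $A_\pm,L,\hat P,\gamma$ written in binary.
\begin{enumerate}
\item[(i)] Given a rational $\epsilon>0$, one can compute $\rho$ to within $\epsilon$ in polynomial space.
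\item[(ii)] For every fixed $a\in(0,1/4)$, it is PSPACE-hard to distinguish $\rho\le n^a$ from $\rho\ge n^{1/2-a}$, even when $\gamma=1-1/n$.
\end{enumerate}
\end{theorem}

For comparison, simulation estimates the discounted reward from $x_0=0$ to inverse-polynomial accuracy in randomized polynomial time, whenever the effective horizon is polynomial. At $\gamma=1-1/n$ it does the same for $\rho$ if the two modes agree on the hyperplane, because $f$ is then a $\sqrt\gamma$-contraction. We prove (ii) here and (i) in the Appendix.

\begin{proof}[Proof of (ii)]
\emph{A computation that forgets its initial state.} Fix a polynomial-space machine for a PSPACE-complete language, and an input. Encode configurations by $d$ bits, so that the machine halts in fewer than $2^d$ steps. Halting configurations are their own successors. Define a map $\Gamma$ on triples consisting of a counter modulo $2^d$, a configuration and an answer bit. If the counter is $0$, then $\Gamma$ records in the answer bit whether the configuration is accepting, and loads the initial configuration. Otherwise it advances the configuration by one step. In both cases it increments the counter. From any triple, the answer bit is correct after $2^{d+1}$ iterations and stays correct.

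Compute $\Gamma$ by a circuit with polynomially many NAND gates $b_1,\dots,b_G$, in topological order. Let the last $2d+1$ gates be the outputs, with the answer bit last. We encode true by $+$.

\emph{The rule.} One evaluation of the circuit will be written as a frame of length $q=2G+5$:
\[
+\ \ +\ \ -\ \ *\ \ -\ \ b_1\ \ -\ \ b_2\ \ -\ \cdots\ \ b_G\ \ -.
\]
The \emph{template} is the periodic repetition of this frame with every $b_i$ replaced by $*$. Say that time $t$ has \emph{phase} $i\in\{3,\dots,q+2\}$ if the last $i$ signs match the first $i$ letters of the template. Such a match contains $++-$ only at its start, so a time has at most one phase.

Times of phase $3$ and times with no phase are free. At phase $i>3$ the rule prescribes letter $i+1$ of the template. If that position belongs to a gate, it prescribes the NAND of the signs at the gate's two inputs. These are earlier gate positions in the current frame, or output positions among the $q$ signs before the frame. Thus $\ell=2q$ suffices, and each phase needs at most four patterns. We split phase $q-1$ according to the last sign, which is $b_G$, and let $Q_1$ be the pattern in which that sign is $+$.

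In any sign sequence, a time of phase $i>3$ is preceded by a time of phase $i-1$. Hence the gap is $q$, and $d\le D\le8q^3$. Take $k=D^A$ for a fixed integer $A>2/a$. The system is constructed in polynomial time, its dimension satisfies $K\le n\le2K$, and $\lambda^2\le1-1/n$. By padding the circuit, we may assume that $D$ is large.

\emph{The stationary law.} In the absence of faults, once some time has a phase, the phases cycle forever. Each later frame then applies $\Gamma$ to the preceding outputs. By Theorem~\ref{thm:rule}(ii), if $(\omega_t,\omega_{t+1},\omega_{t+2})=(1,1,-1)$, then one of the times $t,\dots,t+3$ has a phase.

Put $T_0=3K+(2^{d+1}+3)q$. Consider the event that no time in $[-T_0,q]$ is faulty and that $(\omega_t)$ shows $(1,1,-1)$ within the first $3K$ of these times. It fails with probability at most
\[
\Delta':=(T_0+q+1)\Delta+(26/27)^K\le e^{-cD^2}.
\]
On this event exactly one of the times $0,\dots,q-1$ has phase $q-1$, and the sign before it is the correct answer. By stationarity, $p_\ell\ge(1-\Delta')/q$ if the machine accepts, and $p_\ell\le\Delta'$ if it rejects.

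Let the reward read $v_{1,\ell}$. By~\eqref{eq:rho}, acceptance gives $\rho\ge cD^{A-2}-D\ge n^{1/2-a}$. Rejection gives $\rho\le D+2\le n^a$.
\end{proof}

\section{Conclusion}

For norm-stable SLDSs in fixed dimension $n\ge3$, the worst-case sample complexity of the time-average at confidence $1/2$ has order $\epsilon^{-2}(1-\gamma)^{-n/2-1}$ as $\gamma\to1$. Removing the unstable region and allowing only one hyperplane does not lower this order. With one hyperplane and margin $1/n$, averaging can take exponential time, and evaluating a known model is PSPACE-complete. Guarantees that are polynomial in both $n$ and $1/(1-\gamma)$ therefore need a further assumption, such as continuity across the hyperplane. Our lower bounds require a shrinking margin, and they do not address fixed $\gamma$ with $n\to\infty$.

\section*{Appendix}

\subsection*{Proof of Claim~\ref{cl:ou}}

We have $\xi_t\sim\mathcal N(\gamma^{t/2}\xi_0,\sigma_t^2I_n)$, where
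\[
\tfrac12\min\{t,(1-\gamma)^{-1}\}\le\sigma_t^2=\frac{1-\gamma^t}{1-\gamma}\le(1-\gamma)^{-1}.
\]
This gives (i). For (ii), let $X$ count the visits to $\B_1$ at times in $(m/2,m]$. These times exceed $1/(1-\gamma)$, so the density of $\xi_t$ on $\B_1$ is at least $(2\pi)^{-n/2}e^{-4A^2}/H$. Hence $\Ex X\ge|\B_1|(2\pi)^{-n/2}e^{-4A^2}$. Recall that $n^{-n/2}\le|\B_1|\le6$. The Markov property and (i) give
\[
\Ex X^2\le\Big(1+12\sum\nolimits_{t=1}^m(t^{-3/2}+1/H)\Big)\Ex X\le85\,\Ex X.
\]
Therefore $\Prb(X>0)\ge(\Ex X)^2/\Ex X^2\ge\Ex X/85$. \qed

\subsection*{Proof of Claim~\ref{cl:trap}}

Call the first three coordinates $y,g,h$, and let $p=(e_g+e_h)/\sqrt2$. The matrix $S$ will negate $y$ and $g$ and fix $h$, so that $Sp\perp p$. Take $\hat P=\frac14I_n+\frac34pp^T$. Then $r(p)-r(Sp)=1/2$. By homogeneity and continuity, it suffices to keep $x_t/\|x_t\|$ in a prescribed small neighborhood of $p$.

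\medskip\noindent\textbf{Case 1: $n=3$.} We work on the unit sphere with geodesic distance. There each error in~\eqref{eq:pseudo} has size at most $2\eta$. Fix a small $\varphi>0$ and let $o=p\cos\varphi+e_y\sin\varphi$. The closed cap of radius $\varphi$ about $o$ lies in $\{y\ge0\}$ and meets $\{y=0\}$ only at $p$.

Let $U_+$ rotate about $o$ through a small angle that is an irrational multiple of $\pi$. Then $U_-$ rotates about $So$ through the same angle. Since $|\det(So,p,o)|=\sin\varphi\cos\varphi\ne0$, we can choose the sign of the angle so that $U_-p$ is strictly closer to $o$ than $p$ is. Compactness now gives two facts.
\begin{itemize}
\item For some $u\in(0,\varphi)$, every point with $y\le0$ within distance $\varphi+3u$ of $o$ is mapped by $U_-$ to within distance $\varphi$ of $o$.
\item For some $J\ge1$ and $u'>0$, every point whose distance from $o$ lies in $[\varphi+u,\varphi+3u]$ has an iterate $U_+^jx$, $0\le j\le J$, with $y\le-u'$.
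\end{itemize}
Choose $\eta$ with $2\eta J<\min\{u,u'\}$, and let $\mathcal T$ be the cone over the open cap of radius $\varphi$.

When the distance from $o$ first reaches $\varphi+u$, it is at most $\varphi+2u$. By the second fact, the sequence enters $\{y<0\}$ within $J$ steps, while its distance is still at most $\varphi+3u$. By the first fact, the next step brings the distance below $\varphi+u$. Repeating this argument, the sequence stays within $\varphi+3u$ of $o$, and hence within $5\varphi$ of $p$.

\medskip\noindent\textbf{Case 2: $n\ge4$.} We make $p$ a stable equilibrium of a sliding motion, and analyze it in the regular form of sliding-mode control~\cite{utkin}. Let $l$ be the odd number in $\{n-3,n-4\}$. The remaining coordinates are $z_1,\dots,z_l$ and, for odd $n$ only, one more coordinate $z_0$. For even $n$, delete $z_0$ everywhere below. Let $S$ negate $z_0$ and fix $z_1,\dots,z_l$.

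For $u\in\R$ and a small $\mu>0$, define $W(u)$ by writing $\dot x=W(u)x$ as
\begin{align*}
\dot y&=g-uh+uz_1,&\dot z_0&=\mu(g-uh),\\
\dot g&=-y+uz_1-\mu z_0,&\dot z_1&=-uy-ug+h+z_2,\\
\dot h&=uy-z_1+\mu uz_0,&\dot z_i&=z_{i+1}-z_{i-1}\quad(2\le i\le l),
\end{align*}
where $z_{l+1}=0$. By inspection, $W(u)$ is skew-symmetric and $SW(u)S=W(-u)$. For a small $\theta>0$, set
\[
U_\pm=\exp(\theta W(\pm2)).
\]
Write $F=W(1)$ and $W'=\partial_uW$. Then $W(2)=F+W'$ and $W(-2)=F-3W'$. Also
\[
Fp=0,\qquad W'p=-(e_y+e_{z_1}+\mu e_{z_0})/\sqrt2.
\]

\emph{Coordinates on rays.} Let $\mathcal V=\{e_y,p\}^\perp$. Since $p$, $W'p$ and $\mathcal V$ span $\R^n$, the map $(\tau,\zeta)\mapsto e^{\tau W'}(p+\zeta)$, for small $(\tau,\zeta)\in\R\times\mathcal V$, is a smooth chart for the rays near $p$. The coordinate $y$ vanishes at $\tau=0$ and decreases in $\tau$. So mode $+$ is active exactly when $\tau\le0$.

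In this chart the vector field $W'x$ is $\partial_\tau$. The field $Fx$ vanishes at the origin, and its $\zeta$-component is $B\zeta+O(|\tau|+\|\zeta\|^2)$. Here $B\zeta$ is the projection of $F\zeta$ onto $\mathcal V$ along $p$ and $W'p$. Since $F\zeta\perp p$,
\[
B\zeta=F\zeta-(F\zeta)_y\,(e_y+e_{z_1}+\mu e_{z_0}).
\]
Use $d=g-h$ and the $z_i$ as coordinates on $\mathcal V$. Then $(F\zeta)_y=d+z_1$, and $\dot\zeta=B\zeta$ reads
\[
\dot d=2z_1-2\mu z_0,\qquad\dot z_1=-2d-z_1+z_2,\qquad\dot z_i=z_{i+1}-z_{i-1}\ \ (2\le i\le l),\qquad\dot z_0=-\mu z_1.
\]

\emph{All eigenvalues of $B$ have negative real part.} Let $B_0$ be the block on $(d,z_1,\dots,z_l)$. It is a skew-symmetric matrix minus $e_{z_1}e_{z_1}^T$. An eigenvector whose eigenvalue $\omega$ has $\operatorname{Re}\omega\ge0$ must therefore have $z_1=0$, and the first equation gives $\omega d=0$. If $\omega=0$, then $2d=z_2=z_4=\dots=z_{l+1}=0$, because $l$ is odd. So $d=0$ in every case. The equations then give $z_2=\dots=z_l=0$ in turn, a contradiction. This settles even $n$.

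For odd $n$, the first row of $B_0$ is $2e_{z_1}^T$, so $e_{z_1}^TB_0^{-1}e_d=1/2$. The Schur complement formula gives $\det B=-\mu^2\det B_0$. As $\mu\to0$, all eigenvalues of $B$ but one tend to those of $B_0$. The last one is therefore $-\mu^2(1+o(1))$. Fix $\mu$ small enough.

\emph{The trap.} By Lyapunov's theorem, there is a Euclidean norm $\|\cdot\|_*$ on $\mathcal V$ with $\|I+\theta B\|_*\le1-c\theta$ for all small $\theta$. Take $\eta=\theta^2$. In the chart, a step satisfying~\eqref{eq:pseudo} takes the form
\begin{align*}
\tau'&=\tau+\theta\big(\chi_{\{\tau\le0\}}-3\chi_{\{\tau>0\}}\big)+O\big(\theta|\tau|+\theta\|\zeta\|+\theta^2\big),\\
\zeta'&=(I+\theta B)\zeta+O\big(\theta|\tau|+\theta\|\zeta\|^2+\theta^2\big),
\end{align*}
with implied constants independent of $\theta$. Suppose that $|\tau|\le4\theta$ and $\|\zeta\|_*\le\sqrt\theta$. For small $\theta$ we get
\[
|\tau'|\le3\theta+O(\theta^{3/2})\le4\theta,\qquad\|\zeta'\|_*\le\sqrt\theta-c\theta^{3/2}+O(\theta^2)\le\sqrt\theta.
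\]
So the sequence never leaves this set of rays, which shrinks to the ray of $p$ as $\theta\to0$. Let $\mathcal T$ be its interior. \qed

\subsection*{Proof of Theorem~\ref{thm:pspace}(i)}

By~\eqref{eq:mix}, $|P^tr(0)-\rho|\le\epsilon/2$ for an explicit $t$ whose logarithm is polynomial in the input length. Simulate $t$ steps from $0$, clipping each noise coordinate to $[-B,B]$ and keeping $B$ binary places. Each rounded Gaussian can be sampled to total variation error $2^{-B}$ in space polynomial in $B$.

Couple the simulation with the exact chain. A sampling error or a clipping occurs with probability $O(tn2^{-B})$. Otherwise, as long as both chains select the same modes, their distance is at most $u=O(t\sqrt n\,2^{-B})$, because $\|A_\pm\|\le1$. The modes can first differ only when the exact state is within $u$ of the hyperplane. At each positive time this has probability at most $u$, since the noise has unit variance in the normal direction. The simulated state has norm $O(tB\sqrt n)$, and the exact state has second moment at most $tn$. By Cauchy--Schwarz, a polynomial $B$ makes the two mean rewards differ by at most $\epsilon/4$.

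The simulation is a finite Markov chain whose configurations have polynomial length, and it runs for at most exponentially many steps. Entries of the required power of its transition matrix can be computed by recursive squaring, as in~\cite{savitch}. The recursion has polynomial depth. If entries are rounded down, each squaring at most doubles the previous row-sum error and adds one rounding error, so polynomially many bits suffice. Summing the reward over final configurations gives the simulated mean to within $\epsilon/4$ in polynomial space. \qed

\end{document}
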